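# How Many Spare Atoms Can the Gauge$_p$ Machine Afford? Sparse PCA with Random Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gauge$_p$ machine of Eftekhari and Mohajerin Esfahani fits a covariance matrix with at most $p$ sparse rank-one atoms. Its guarantee for $r$ spikes requires $p<\operatorname{spark}(\mathcal A)-r$, and the spark of the alphabet $\mathcal A$ was left open. We show that this spark is four whenever the sparsity $k$ is at least two, so the guarantee covers one spike only.

We then determine how large $p$ can be for typical spikes. Suppose that the population covariance is given, and that the spikes in $\mathbb R^d$ have independent uniform supports of size $k$ and Gaussian entries. For fixed $k\ge9$ and $C_kd\log d\le r\le d^2/(2k^4)$, the smallest surplus $p-r$ at which the machine fails is, with high probability,
$$\Theta_k\big(d\,(d/r)^{1/(k-2)}\big).$$
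This is also the order of the spark of the spike vectors themselves. In the same model, the convex machine stops working at $\Theta_k(d)$ spikes for fixed $k\ge 9$. It stops at $d^{1+o(1)}$ spikes when $9\le k\le d^{o(1)}$ or $d^{1/3}\le k\le d/20$.

## 1. Introduction

In sparse principal component analysis (PCA), a covariance matrix is assembled from rank-one pieces that each involve few coordinates. The alphabet and the covariance are
$$\mathcal A:=\{vv^\top: v\in\mathbb R^d,\ \|v\|_2=1,\ \|v\|_0\le k\},\qquad \Sigma:=x^\sharp+\theta I_d,\qquad x^\sharp:=\sum_{i=1}^r u_iu_i^\top,$$
where $\theta\ge0$ and the $k$-sparse vectors $u_i$ are the *spikes*. To find the spikes, Eftekhari and Mohajerin Esfahani [1, Section 4.2] apply their gauge$_p$ machine,
$$\min\Big\{\Big\|\Sigma-\sum_{j=1}^pc_jA_j\Big\|_F^2:\ \sum_{j=1}^pc_j\le\operatorname{tr}x^\sharp,\ c_j\ge0,\ A_j\in\mathcal A\Big\}.\tag{1}$$
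For $p>d(d+1)/2$, this is the convex gauge machine associated with [2].

Since $r$ is rarely known, it matters how far $p$ may exceed $r$. Proposition 4.5 of [1] guarantees recovery when $r\le p<\operatorname{spark}(\mathcal A)-r$. Here the spark of a set is the size of its smallest linearly dependent subset [3]. That paper leaves $\operatorname{spark}(\mathcal A)$ undetermined. It also notes that the convex machine may fail, but gives no threshold.

**Contributions.** This work finds how far that guarantee can be improved.

(i) For $k\ge2$, the spark of $\mathcal A$ is four, and no guarantee can cover all pairs of spikes (Proposition 2.3 and Example 2.4).

(ii) For random Gaussian spikes with $k\ge9$ and $(Ck)^kd\log d\le r\le d^2/(2k^4)$, the machine first fails when $p-r$ equals $d(d/r)^{1/(k-2)}$, up to factors polynomial in $k$ (Theorems 3.1 and 3.2).

(iii) For the same random spikes, we locate the threshold of the convex machine. It is $\Theta_k(d)$ for fixed $k\geq 9$, and $d^{1+o(1)}$ if $9\le k\le d^{o(1)}$ or $d^{1/3}\le k\le d/20$ (Proposition 4.1 and Theorem 4.2).

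**Additional details.** Section 2 reduces (1) to a uniqueness question. Sums of $k$-sparse rank-one matrices form the cone of factor width $k$ [4], and the least number of terms is studied in [5]. Identifiability in sparse factor analysis is treated in [6, 7], with unknown diagonal noise but a prescribed support pattern. Models with $r>d$ are identified from higher moments in [8]. Reconstructing a hypergraph from its projection [9, 10] corresponds to spikes with entries in $\{0,1\}$. Our competitors may use more components than the truth, with arbitrary supports and real entries. We know of no earlier bounds on the number of extra components that can be allowed when $r>d$.

Section 3 states the main law. Its proof borrows several ideas:

- Recognizing spikes as the sparsest vectors in their span comes from dictionary learning [11].
- Comparing the tangent spaces of two decompositions is Terracini's classical idea.
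- Grouping hyperedges that share two vertices appears in [9], and our expansion estimate is a standard first-moment bound, as in [12].
- Vectors with one dominant entry are a known obstruction in diagonal-plus-low-rank decomposition [13].
- The planting step adapts the proof in [14] of the spread lemma of [15].

Section 4 turns to the convex machine, whose possible failure was observed in [1, 16]. All proofs are in the appendices.

**Kurzgesagt.** In the regime of (ii), the useful range of $p$ is governed by the spark of the spikes rather than that of the alphabet. Our results concern the population covariance. We give neither sample-size bounds nor an efficient algorithm.

**Notation.** Let $[d]:=\{1,\dots,d\}$, $E_a:=e_ae_a^\top$ and $u\odot w:=uw^\top+wu^\top$. A *pair* is a two-element subset of $[d]$. We write $\mathbb R^S$ for the vectors supported in $S$. The constants $C,C_1,\dots,c_0$ are positive and absolute. "With high probability" means with probability tending to one as $d\to\infty$, uniformly over the stated ranges of $k$ and $r$.

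## 2. Sparse PCA and the Limits of the Spark Condition

We first remove the optimization from the problem.

**Lemma 2.1 (Solutions).** *For $p\ge r$, the solutions of (1) are exactly the decompositions $x^\sharp=\sum_{j=1}^pv_jv_j^\top$ with $k$-sparse vectors $v_j$, some of which may be zero.*

**Definition 2.2 (Critical surplus).** The machine *succeeds* if every solution becomes the planted decomposition after zero terms are dropped and parallel terms are merged. The *critical surplus* $s^\star$ is the least $s\ge0$ for which the machine fails at $p=r+s$. If there is no such $s$, then $s^\star:=\infty$.

Thus the machine succeeds exactly for $r\le p<r+s^\star$, and the convex machine succeeds exactly when $s^\star=\infty$.

For a fixed instance, success implies by compactness that solutions computed from sample covariances accumulate only at the planted decomposition. Failure means that two different models with at most $p$ spikes have the same covariance.

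**Proposition 2.3 (Spark of the alphabet).** *If $2\le k\le d$, then $\operatorname{spark}(\mathcal A)=4$. Hence $r\le p<\operatorname{spark}(\mathcal A)-r$ forces $r\le1$.*

**Example 2.4 (Two spikes).** We have
$$E_1+E_2=\tfrac12(e_1+e_2)(e_1+e_2)^\top+\tfrac12(e_1-e_2)(e_1-e_2)^\top.$$
So the machine can fail already at $p=r=2$.

A useful guarantee must therefore exclude some spikes. From now on we work under the following model.

**Assumption 2.5 (Random spikes).** The supports $S_1,\dots,S_r$ are independent uniform $k$-subsets of $[d]$. The entries $u_{ia}$, for $a\in S_i$, are independent standard Gaussians.

## 3. Critical Surplus and Main Results

### 3.1. Matching Bounds

The relevant scale is
$$\Lambda:=d\,(d/r)^{1/(k-2)}.$$

**Theorem 3.1 (Exact recovery).** *Under Assumption 2.5, let $k\ge9$ and $d\le r\le d^2/(2k^4)$. With high probability,*
$$s^\star>\frac{\Lambda}{45k^2}\qquad\text{and}\qquad\operatorname{spark}\{u_1,\dots,u_r\}>\frac\Lambda5.$$

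**Theorem 3.2 (Failure).** *Under Assumption 2.5, let $k\ge9$ and $(Ck)^kd\log d\le r\le d^2$. With high probability,*
$$s^\star\le Ck^3\Lambda\qquad\text{and}\qquad\operatorname{spark}\{u_1,\dots,u_r\}\le Ck^2\Lambda.$$

**Corollary 3.3 (The surplus law).** *Under Assumption 2.5, fix $k\ge9$ and let $(Ck)^kd\log d\le r\le d^2/(2k^4)$. With high probability, $s^\star$ and $\operatorname{spark}\{u_1,\dots,u_r\}$ are both $\Theta_k(\Lambda)$.*

Counting parameters would suggest that $p$ can grow to order $d^2/k$. In the range of Corollary 3.3, however, $\Lambda=o(d)$. Overestimating $r$ by any fixed percentage therefore destroys uniqueness, even when the equations far outnumber the unknowns.

The proof of Theorem 3.1 has two parts. A dimension count shows that $s$ spare atoms can disturb only $O(k^2s)$ coordinates. Positive semidefiniteness then forces every false atom into the span of the spikes supported on those coordinates. Below the scale $\Lambda$, that span contains no new sparse vector.

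### 3.2. Why Does the Machine Fail?

All our overparametrized false solutions come from one construction, which moves mass along the diagonal.

**Lemma 3.4 (Certificate of failure).** *Suppose that no spike is a multiple of a coordinate vector, and let $\emptyset\ne V\subseteq[d]$. Suppose that each $a\in V$ has a diagonal matrix $\Delta_a$, supported in $V\times V$, such that*

*(i) $\operatorname{tr}\Delta_a<0$, and $(\Delta_a)_{bb}\ge0$ for $b\ne a$;*

*(ii) $x^\sharp+\Delta_a$ is a nonnegative combination of the matrices $u_iu_i^\top$ and at most $N$ further atoms.*

*Then $s^\star\le(N+1)|V|$. Moreover, for $p\ge r+(N+1)|V|$, every atom supported in $V\times V$ occurs with positive weight in some solution.*

**Definition 3.5 (Peaks and closed sets).** A spike $u$ is *peaked at $a$* if $|u_a|>\sum_{b\ne a}|u_b|$. A set $V\subseteq[d]$ is *closed* if every $a\in V$ is the peak of some spike supported in $V$.

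**Proposition 3.6 (Closed sets).** *Under Assumption 2.5 with $k\ge2$, a nonempty closed set satisfies Lemma 3.4 with $N=k$.*

Theorem 3.2 follows by finding a closed set of size $O(k^2\Lambda)$. Under its hypotheses, the proof also shows that $[d]$ is closed. Thus, once $p\ge r+(k+1)d$, every atom of the alphabet occurs in some solution.

## 4. The Convex Machine and Growing Sparsity

We begin with the two ends of the range of $r$.

**Proposition 4.1 (Few or many spikes).** *Under Assumption 2.5, let $9\le k\le d/20$.*

*(i) If $r\le d/5$, then $s^\star=\infty$ with high probability.*

*(ii) If $r\ge(12k)^kd$, then $s^\star\le(k+1)d$ with high probability.*

*(iii) If $rk>d(d+1)/2$, then $s^\star=0$ almost surely.*

> For fixed $k\ge9$, the convex machine recovers $\Theta_k(d)$ random spikes, while the gauge$_p$ machine recovers $\Theta_k(d^2)$. In the range of Corollary 3.3, this advantage lasts only while $p-r=O_k(\Lambda)$.

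For large $k$, peaked spikes are too rare to matter. Failure then has a second source. A spike with one very small entry can, at little cost, lend that position to another coordinate. Define
$$\Gamma:=\min\Big\{\sqrt{d/k},\ \min_{\ell=1,2,\dots}(4k)^\ell d^{1/\ell}\Big\}.$$

**Theorem 4.2 (Failure through small entries).** *Under Assumption 2.5, let $9\le k\le d/20$ and $C(1+\Gamma/k)\,d\log d\le r\le d^2/k$. With high probability,*
$$s^\star\le\frac{C\,\Gamma\,d^3\log d}{rk}.$$
*In particular, the convex machine fails.*

If $k=d^{o(1)}$, then $\Gamma=d^{o(1)}$. If $k\ge d^{1/3}$, then $\Gamma\le k$. Together with Proposition 4.1, this places the convex threshold at $d^{1+o(1)}$ in both cases.

**Remark 4.3 (What remains open).** Our bounds on the convex threshold do not meet for $k=d^\kappa$ with $0<\kappa<1/3$. For $\log d\le k\le d^{o(1)}$ and $r=d^\alpha$ with $1<\alpha<2$, we obtain only $d^{1-o(1)}\le s^\star\le d^{3-\alpha+o(1)}$. We have not determined the constant in Corollary 3.3, or the behavior for $k<9$.

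## Appendix A. Technical Details of Section 2

### A.1. Proof of Lemma 2.1

A feasible matrix $Z=\sum_jc_jA_j$ has $\operatorname{tr}Z\le\operatorname{tr}x^\sharp$. Hence
$$\|\Sigma-Z\|_F^2=\|x^\sharp-Z\|_F^2+2\theta(\operatorname{tr}x^\sharp-\operatorname{tr}Z)+\theta^2d\ge\theta^2d,$$
with equality exactly when $Z=x^\sharp$. Every $p$-term decomposition of $x^\sharp$ is feasible, and one exists because $p\ge r$. ∎

### A.2. Proof of Proposition 2.3

Example 2.4 gives four dependent atoms. Conversely, suppose $\alpha uu^\top+\beta vv^\top+\gamma ww^\top=0$ with $u,v,w$ pairwise nonparallel. Choose $y\perp v$ and $y'\perp w$, neither orthogonal to $u$. Multiplying by $y^\top$ on the left and $y'$ on the right gives $\alpha=0$. By symmetry, $\beta=\gamma=0$. ∎

## Appendix B. Technical Details of Section 3

Almost surely, the $rk$ nonzero entries of the spikes are algebraically independent over $\mathbb Q$. We assume this throughout. A *family* is a subset of $[r]$, identified with its list of supports. It is *expanding* if every subfamily of $j\ge2$ members covers at least $j+k$ coordinates.

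### B.1. Three Preliminary Lemmas

**Lemma B.1 (Sparse vectors in a span).** *The spikes of an expanding family are linearly independent. Every $k$-sparse vector in their span is a multiple of one of them.*

*Proof.* It suffices to show that $y=\sum_{i\in J}w_iu_i$ has more than $k$ nonzero entries whenever $J$ is a subfamily, $|J|\ge2$ and all $w_i\ne0$.

Suppose not. Then the $d\times|J|$ matrix of these spikes has $|J|$ nonzero rows orthogonal to $w$. One of these rows, $z$, lies in the span $L$ of the others.

The space $L$ is defined by linear equations over the field generated by the entries of those other rows. The nonzero entries of $z$ are algebraically independent over this field. So each equation has zero coefficients on $\operatorname{supp}z$, and $e_i\in L$ for $i\in\operatorname{supp}z$. Since $w\perp L$, we get $w_i=0$, a contradiction. ∎

**Lemma B.2 (Expansion).** *Let $d\le r\le d^2$ and $9\le k\le\Lambda/20$. With high probability, every family of at most $\Lambda/5$ members is expanding.*

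*Proof.* For $2\le j\le\Lambda/5$, put $t:=j+k-1\le\Lambda/4$. The probability that some $j$ supports lie in a common $t$-set is at most
$$\binom rj\binom dt\Big(\frac td\Big)^{jk}\le\Big(\frac{er}j\Big)^je^t\Big(\frac td\Big)^{(j-1)(k-1)}\le re^{k+1}\Big[e^2k\Big(\frac t\Lambda\Big)^{k-2}\Big]^{j-1}.$$
The last step uses $t\le jk$ and $r/d=(d/\Lambda)^{k-2}$. The bracket is at most $e^2k4^{2-k}\le1/2$.

If $k>d^{1/4}$, the sum over $j$ is at most $2d^2e^{k+3}k4^{2-k}=o(1)$.

If $k\le d^{1/4}$, the terms with $j>\sqrt d$ sum to $O(d^2e^k2^{-\sqrt d})=o(1)$. For $j\le\sqrt d$ we have $t/\Lambda\le2d^{-5/14}$, because $\Lambda\ge d^{6/7}$. These terms sum to at most $2d^2e^{k+3}k(2d^{-5/14})^{k-2}=O(d^{-1/2})$. ∎

For a family $I$ and $i\in I$, let $\operatorname{sh}_I(i)$ count the pairs in $S_i$ that also lie in another member of $I$.

**Lemma B.3 (Few shared pairs).** *Let $k\ge9$ and $d\le r\le d^2/(2k^4)$. With high probability:*

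*(a) every family $I$ satisfies $\sum_{i\in I}\operatorname{sh}_I(i)\le6|I|$;*

*(b) for every $a\in[d]$, the family $\{i:a\in S_i\}$ is expanding.*

*Proof.* Note that $k\le d^{1/4}$. Call two supports adjacent if they share a pair. We claim that, with high probability,
$$\text{every connected family of $j$ supports covers at least $(k-2)j$ coordinates.}\tag{2}$$

There are at most $\binom rjj^{j-2}\le(er)^j$ ways to choose $j\ge2$ indices and a spanning tree on them. Expose the supports with parents before children. Each child must contain one of the at most $k^2/2$ pairs of its parent, and it contains a given pair with probability at most $k^2/d^2$. Given that pair, draw its other $k-2$ elements one at a time.

If no draw hits a coordinate already seen, the union has size $(k-2)j+2$. A violation of (2) therefore needs three such hits among at most $kj$ draws. Each draw hits with conditional probability at most $2kj/d$. So the probability of a violation is at most
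$$\sum_{j\ge2}er\Big(\frac{erk^4}{2d^2}\Big)^{j-1}(kj)^3\Big(\frac{2kj}d\Big)^3=O\Big(\frac{rk^6}{d^3}\Big)=o(1).$$

For (a), it suffices to treat a connected family of $j\ge2$ members. Order it so that the $l$-th member, for $l\geq 2$, meets the union of its predecessors in $2+f_l$ coordinates with $f_l\ge0$. By (2), $\sum_lf_l\le2$. The number of repeated occurrences of pairs is then at most $\sum_l\binom{2+f_l}2\le j+4$. A pair lying in $t\ge2$ members is repeated $t-1\ge t/2$ times. Hence $\sum_i\operatorname{sh}_I(i)\le2j+8\le6j$.

For (b), take $j\ge2$ supports containing $a$. Their connected components meet only in $a$. By (2), they cover at least $(k-3)j\ge j+k$ coordinates other than $a$. ∎

### B.2. Proof of Theorem 3.1

Assume the conclusions of Lemmas B.2 and B.3. The bound on the spark follows from Lemma B.1. Let $s\le\Lambda/(45k^2)$, and let $x^\sharp=\sum_{j=1}^{r+s}v_jv_j^\top$ with $k$-sparse $v_j$. Define
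$$T_u:=\Big\{\sum_iu_i\odot w_i:w_i\in\mathbb R^{S_i}\Big\},\qquad T_v:=\operatorname{span}\{v_j\odot e_a:a\in\operatorname{supp}v_j,\ j\le r+s\}.$$

**Step 1: cancellation needs many shared pairs.** Let $K\subseteq S_i$ have size $\kappa\ge8$, and suppose that $w$ is not identically zero on $K$. Then
$$u_i\odot w\text{ is nonzero on at least $\kappa-1$ pairs in }K.\tag{3}$$
To see this, put $z_a:=w_a/u_{ia}$, so that the entry at $\{a,b\}$ is $u_{ia}u_{ib}(z_a+z_b)$. If $z$ has a zero in $K$, count the pairs joining a zero to a nonzero. Otherwise, count the pairs of equal sign, of which there are at least $\kappa(\kappa-2)/4\ge\kappa-1$.

Let $P$ be a set of pairs. Call a family $I$ *$P$-tied* if each member contains at least $k-2$ pairs that lie in $P$ or in another member of $I$. By Lemma B.3(a), $(k-2)|I|\le6|I|+|P|$, so
$$|I|\le|P|/(k-8).\tag{4}$$
A union of $P$-tied families is $P$-tied. Hence there is a largest one, which we denote by $I_P$.

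If $\sum_iu_i\odot w_i=0$, then $\{i:w_i\ne0\}$ is $\emptyset$-tied by (3), and so it is empty by (4). Therefore $\dim T_u=rk$.

**Step 2: $T_u\subseteq T_v$.** Every real-valued derivation of a subfield of $\mathbb R$ extends to $\mathbb R$ [17, Chapter VIII]. Extend $\partial/\partial u_{ia}$ from the field generated by the spike entries, and call the extension $\partial$. Applying $\partial$ to both decompositions of $x^\sharp$ gives
$$u_i\odot e_a=\sum_jv_j\odot\partial v_j.$$
The right side lies in $T_v$, because $\partial0=0$.

**Step 3: the exceptional coordinates.** Since $\dim T_v\le(r+s)k$, the space $T_v$ is spanned by $T_u$ and at most $sk$ of the generators $v_j\odot e_a$. Let $P$ be the set of pairs on which one of these generators is nonzero. Then $|P|\le sk(k-1)$, so (4) gives $|I_P|\le8sk$.

Let $B$ be the union of the supports of these $v_j$ and of the members of $I_P$. Then $|B|\le9sk^2\le\Lambda/5$.

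**Step 4: false atoms are supported in $B$.** Let $v$ be one of the $v_j$, with $v_a\ne0$ for some $a\notin B$. Write
$$v\odot e_a=\sum_iu_i\odot w_i+\Pi,$$
where $\Pi$ is a combination of the chosen generators. Put $I:=\{i:w_i\notin\mathbb Re_a\}$.

On pairs avoiding $a$, the left side vanishes, and so do the terms with $i\notin I$. Applying (3) with $K=S_i\setminus\{a\}$ shows that $I$ is $P$-tied. Thus $I\subseteq I_P$, and the matrix
$$\Big(v-\sum_{i\notin I}w_{ia}u_i\Big)\odot e_a=\sum_{i\in I}u_i\odot w_i+\Pi$$
is supported in $B\times B$. Its row $a$ is therefore zero, which gives $v=\sum_{i\notin I}w_{ia}u_i$.

Only spikes with $a\in S_i$ occur in this sum. By Lemmas B.3(b) and B.1, $v$ is a multiple of a spike.

**Step 5: positivity.** Write $x^\sharp=\sum_i\beta_iu_iu_i^\top+Z$, where $Z$ sums $v_jv_j^\top$ over those $v_j$ that are not multiples of spikes. By Step 4, $Z$ is supported in $B\times B$.

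For $a\notin B$, column $a$ gives $\sum_{i:a\in S_i}(1-\beta_i)u_{ia}u_i=0$. These spikes are independent, so $\beta_i=1$ unless $S_i\subseteq B$. Hence
$$Z=\sum_{i:S_i\subseteq B}(1-\beta_i)u_iu_i^\top.$$

By Lemma B.2, at most $|B|$ supports lie in $B$, since otherwise $|B|$ of them would violate expansion. They therefore form an expanding family.

Each $v_j$ contributing to $Z$ lies in the range of $Z$, because $Z\succeq v_jv_j^\top$. So it lies in the span of this family, and Lemma B.1 makes it a multiple of a spike. Thus $Z=0$. The column argument now applies to every $a$ and gives $\beta_i=1$ for all $i$. ∎

### B.3. Proof of Lemma 3.4

Write $\Delta_a=g_a(-E_a+\sum_{b\ne a}M_{ba}E_b)$ with $g_a>0$, and put $M_{aa}:=0$. The matrix $M$ is nonnegative and its column sums are less than one. So $z:=\sum_{t\ge0}M^t\mathbf 1$ is positive and satisfies $z-Mz=\mathbf 1$. That is,
$$\sum_{a\in V}(z_a/g_a)\Delta_a=-I_V,\qquad I_V:=\sum_{a\in V}E_a.$$

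A convex combination of the matrices $x^\sharp+\Delta_a$ therefore equals $x^\sharp-\delta I_V$ for some $\delta>0$. It uses at most $r+N|V|$ atoms.

Any $k$-sparse unit vector in $\mathbb R^V$ extends to an orthonormal basis of $\mathbb R^V$ consisting of $k$-sparse vectors. This writes $\delta I_V$ with $|V|$ atoms, one of them prescribed. Prescribing $E_a$ gives a solution different from the planted one. ∎

### B.4. Proof of Proposition 3.6

Let $u$ be a spike peaked at $a$ and supported in $V$. Put
$$\tau:=|u_a|-\sum_{b\ne a}|u_b|>0,\qquad\Delta_a:=\tau\Big(\sum_{b\ne a}|u_b|E_b-|u_a|E_a\Big).$$
Then $\operatorname{tr}\Delta_a=-\tau^2$. For any $y$, the Cauchy–Schwarz inequality gives
$$u_a^2y_a^2=\Big(\langle u,y\rangle-\sum_{b\ne a}u_by_b\Big)^2\le|u_a|\Big(\frac{\langle u,y\rangle^2}\tau+\sum_{b\ne a}|u_b|y_b^2\Big).$$
This says that $uu^\top+\Delta_a\succeq0$. That matrix is supported on $k$ coordinates, so it is a nonnegative combination of $k$ atoms. ∎

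### B.5. Proof of Theorem 3.2

We first find a set that is almost closed and then repair it. The hypotheses give $k\le\log d$ and $d^{6/7}\le\Lambda\le d/(Ck)$.

An *arrow* $(a,T)$ consists of a *tail* $a$ and a set $T\subseteq[d]\setminus\{a\}$ of $k-1$ *heads*. A spike *realizes* this arrow if it has support $T\cup\{a\}$ and is peaked at $a$. A given entry of a spike is its peak with probability
$$\gamma\ge\mathbb P(|g|>1)\,\mathbb P(|g|\le1/k)^{k-1}\ge(3k)^{-k},\qquad g\sim N(0,1).\tag{5}$$

Set $u_1$ aside. Split the following spikes into three batches with independent $\operatorname{Poisson}(r/4)$ sizes, extending the sequence if necessary. With high probability, no extension is needed. Each batch realizes each arrow independently, with a common probability $\mu\ge r\gamma/\big(8\binom dk\big)$.

Let $n$ be the least even integer that is at least $C_1k\Lambda$, and put $\beta:=n/d$. For $j\le k$ and $t\ge2k$,
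$$\mu\binom tj\ge\frac{r\gamma}{8d^k}\Big(\frac t2\Big)^j,\qquad\text{while}\qquad\frac rd\,\beta^{k-2}\ge(C_1k)^{k-2}.$$
Choosing $C_1$ large and then $C$ large, we obtain $\beta<1/10$ and
$$\mu\binom{n-1}{k-1}\ge12\beta,\qquad\mu\binom{n/2}{k-2}\ge\frac{10}d,\qquad\mu\binom{\lfloor d/10\rfloor-1}{k-1}\ge2\log d.\tag{6}$$

**Step 1: an almost closed set.** A *pattern* $F$ consists of an $n$-set $V(F)$ and, for each $a\in V(F)$, one arrow with tail $a$ and heads in $V(F)$. Let $G$ be the set of arrows realized by the first batch. Let $F,F'$ be uniform patterns, independent of each other and of $G$. Put $m:=12\beta n\ge d^{5/7}$.

For a set $Y$ of arrows, define $Z(Y):=\mu^{-n}\,\mathbb P_{F'}(F'\subseteq Y)$. Given $F$, the set $G\cup F$ has the law of $G$ conditioned to contain $F$. So $Z$ is the density of the law of $G\cup F$ with respect to the law of $G$. Consequently,
$$\mathbb P\big(Z(G\cup F)\le2^{-m/2}\big)\le2^{-m/2}.\tag{7}$$

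Let $Z'$ be the contribution to $Z(G\cup F)$ of the patterns $F'$ whose overlap $t:=|V(F)\cap V(F')|$ exceeds $m$. Then $\mathbb EZ'=\mathbb E[\mu^{-|F\cap F'|};\,t>m]$.

The overlap takes the value $t$ with probability at most $\binom nt\beta^t\le(em/(12t))^t$. Given the two coordinate sets, each common tail independently has the same arrow in both patterns with probability
$$\binom{t-1}{k-1}\Big/\binom{n-1}{k-1}^2\le\frac tn\Big/\binom{n-1}{k-1}\le\frac{\mu t}m,$$
by (6). Therefore
$$\mathbb EZ'\le\sum_{t>m}\Big[\frac{em}{12t}\Big(1+\frac tm\Big)\Big]^t\le\sum_{t>m}2^{-t}\le2^{1-m}.$$

By (7) and Markov's inequality, $Z(G\cup F)>Z'$ with high probability. Then some pattern $F'\subseteq G\cup F$ has at most $m$ tails in $V(F)$, and all its other arrows lie in $G$.

So, with high probability, $G$ admits an $n$-set $V_0$ in which all but at most $m$ coordinates are tails of arrows of $G$ with heads in $V_0$. Fix such a set, and call its remaining coordinates *defective*.

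**Step 2: short routes into $V_0$.** Split $V_0$ into halves $H$ and $L_0$. Given $L_0,\dots,L_j$, put $R_j:=H\cup L_0\cup\dots\cup L_j$. Let $L_{j+1}$ consist of the coordinates outside $R_j$ that are tails of a second-batch arrow with $k-2$ heads in $H$ and one head in $L_j$. Stop at the first index $J$ with $|R_J|\ge d/10$.

Different rounds inspect different arrows. Before we stop, (6) shows that each of at least $0.9d$ coordinates joins $L_{j+1}$ independently with probability at least
$$1-e^{-10|L_j|/d}\ge6|L_j|/d.$$
By the Chernoff bound, with high probability $|L_{j+1}|\ge2|L_j|$ in every round. Hence $J\le\log_2(1/\beta)$.

**Step 3: repair.** By (6) and a union bound, with high probability every coordinate of $[d]$ is the tail of a third-batch arrow with heads in $R_J$.

Let $D$ consist of $S_1$ and the defective coordinates, so that $|D|\le m+k\le13\beta n$. For each $a\in D$, take one such third-batch arrow. From each of its heads outside $V_0$, follow second-batch arrows down the layers to $L_0$.

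Let $V$ consist of $V_0$, $D$ and all coordinates visited. This set is closed, and
$$|V|\le n+13k\,n\,\beta\log_2(1/\beta)\le5kn.$$

Proposition 3.6 now gives $s^\star\le5k(k+1)n\le Ck^3\Lambda$. Finally, $\mathbb R^V$ contains $u_1$ and $|V|$ other spikes with distinct peaks. The spark is therefore at most $|V|+1\le Ck^2\Lambda$. ∎

## Appendix C. Technical Details of Section 4

### C.1. Proof of Proposition 4.1

(i) Regard the spikes as the first $r$ of $d$ random spikes. Lemma B.2, with $\Lambda=d$, shows that they form an expanding family. In any decomposition, each $v_j$ lies in the range of $x^\sharp$. By Lemma B.1, it is a multiple of a spike, and the weights are unique because the spikes are independent.

(ii) Suppose that no nonempty set is closed. Starting from $[d]$, repeatedly delete a coordinate that is not the peak of any spike supported in the current set. Stop when a set $R$ of size $\lceil d/2\rceil$ remains. Then no realized arrow has its tail outside $R$ and all its heads in $R$.

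For a fixed $R$, each spike realizes such an arrow with probability at least $4^{-k}\gamma\ge(12k)^{-k}$, by (5). So the above event has probability at most $2^de^{-d}$. Otherwise Proposition 3.6 applies.

(iii) Fix the supports, and consider the polynomial map from the $rk$ entries to $x^\sharp$. At an algebraically independent point its Jacobian has its largest possible rank, so the rank is locally constant. This rank is at most $d(d+1)/2<rk$. The fiber is therefore infinite, whereas only finitely many $r$-tuples represent the planted decomposition. ∎

### C.2. Proof of Theorem 4.2

**Parameters.** Depending on which term attains $\Gamma$, set
$$(g,Q):=\big(1,\ C_2\sqrt{d/k}\big)\qquad\text{or}\qquad(g,Q):=\big(d^{1/\ell},\ C_2(4k)^\ell\big).$$
In both cases $gQ=C_2\Gamma$ and $g\le1+\Gamma/k$. Put
$$\varepsilon:=\frac1{2Q},\qquad t:=\Big\lceil\frac{C_3\,g\,d^2\log d}{\varepsilon rk}\Big\rceil,\qquad\rho:=\frac{\varepsilon tk}d.$$
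If $C$ is large compared with $C_2$ and $C_3$, the hypotheses give $2\le t\le d$, $\rho\le1/4$ and $r\rho\ge C_3gd\log d$.

Fix a $t$-set $V$. Call $u_i$ a *donor* if exactly one coordinate $c_i\in S_i\cap V$ has $|u_{ic_i}|\le\varepsilon$. Write $u_i=\bar u_i+\varepsilon_ie_{c_i}$, where $\bar u_i$ has $k-1$ nonzero entries. A spike is a donor with probability at most $\rho$. So, with high probability, there are at most $2r\rho$ donors.

**Step 1: one probability estimate.** Let $b\in[d]$, and let $L\subseteq[d]$ satisfy $|L|\le d/(4k)$. Let $\mathcal E(b,L)$ be the event that all of the following hold for a given spike $u$:

- it is a donor, and $1\le|\bar u_b|\le2$;
- the other $k-2$ nonzero entries of $\bar u$ lie outside $L$;
- those entries have squared norm at most $4k$.

For each $c\in V\setminus\{b\}$, the probability that $b,c$ lie in the support with $|u_c|\le\varepsilon$ and $1\le|u_b|\le2$ is at least a constant times $\varepsilon k^2/d^2$.

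Given this, the other entries can spoil the event in three ways. They can meet $L$, include a second small entry in $V$, or have squared norm above $4k$. Each has probability at most $1/4$. Summing over $c$ gives
$$\mathbb P(\mathcal E(b,L))\ge c_0\rho k/d,\tag{8}$$
for an absolute constant $c_0\le1$. We take $C_2:=4/\sqrt{c_0}$.

**Step 2: the donors control every coordinate.** We claim that, with high probability, every $y\in\mathbb R^d$ satisfies
$$\max_{\text{donors }i}|\langle y,\bar u_i\rangle|\le1\quad\Longrightarrow\quad\|y\|_\infty\le Q.\tag{9}$$

We use the matrix Chernoff bound [18]. It concerns a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. If the expected sum is at least $\lambda I_d$, then the sum is at least $\lambda I_d/2$, except with probability at most $de^{-\lambda/(8R)}$.

Apply this to the matrices $\bar u_i\bar u_i^\top$, replaced by zero unless $u_i$ is a donor with $\|\bar u_i\|_2^2\le6k$. Their expectations are diagonal by sign symmetry. By (8), we may take $\lambda=c_0r\rho k/d$. So, for large $C_3$, the hypothesis of (9) implies
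$$\|y\|_2^2\le\frac{4d}{c_0k}.\tag{10}$$
This proves (9) for the first choice of $(g,Q)$.

For the second choice, consider nonempty sets $L\subseteq L'$ with $|L'|\le\min\{g|L|,\,d/(4k)\}$. The events $\mathcal E(b,L')$, for $b\in L$, are disjoint. By (8), the probability that no spike satisfies any of them is at most $d^{-c_0C_3g|L|}$. There are at most $(d+1)^{2gj}$ choices of $(L,L')$ with $|L|=j$. So, for large $C_3$, with high probability every choice has such a spike.

Now suppose that $y$ violates (9). Put $x_j:=\|y\|_\infty/(4k)^j$ and $L_j:=\{b:|y_b|\ge x_j\}$. Since $x_\ell>C_2$, inequality (10) gives $|L_\ell|\le d/(4k)<g^\ell$. As $L_0\ne\emptyset$, some $j<\ell$ has $|L_{j+1}|\le g|L_j|$.

Take a donor satisfying $\mathcal E(b,L_{j+1})$ with $b\in L_j$. The entries of $\bar u$ other than $b$ have $\ell_1$-norm at most $2k$. Hence
$$|\langle y,\bar u\rangle|\ge x_j-2kx_{j+1}=x_j/2>1.$$
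This contradiction proves (9).

**Step 3: the certificate.** Fix $a\in V$. By (9) and linear programming duality, there is a vector $h$, indexed by the donors, with
$$\sum_ih_i\bar u_i=-e_a,\qquad\|h\|_1\le Q,\qquad\|h\|_0\le d.$$
Put $\lambda_i:=\varepsilon|h_i|$, so that $\sum_i\lambda_i\le1/2$. Whenever $h_i\ne0$, replace $u_iu_i^\top$ by $(1-\lambda_i)v_iv_i^\top+\lambda_iv_i'v_i'^\top$, where
$$v_i:=\bar u_i+\frac{\varepsilon_i}{1-\lambda_i}e_{c_i},\qquad v_i':=\bar u_i+\varepsilon\operatorname{sign}(h_i)\,e_a.$$

Both vectors are $k$-sparse. The cross terms with $e_{c_i}$ are unchanged, and the new cross terms sum to $\varepsilon^2\sum_ih_i\,\bar u_i\odot e_a=-2\varepsilon^2E_a$. So the total change is the diagonal matrix
$$\Delta_a=-2\varepsilon^2E_a+\sum_i\lambda_i\Big(\varepsilon^2E_a+\frac{\varepsilon_i^2}{1-\lambda_i}E_{c_i}\Big).$$
It is supported in $V\times V$, and its trace is at most $-2\varepsilon^2+\tfrac32\varepsilon^2<0$. Lemma 3.4 applies with $N=2d$ and gives
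$$s^\star\le(2d+1)t\le\frac{C\,\Gamma\,d^3\log d}{rk}.\qquad∎$$
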